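# Efficient Estimation of Normalizing Constants from Many Small Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models in machine learning are specified only up to a normalizing constant, which must then be estimated from simulated data. The standard approach draws from $K$ overlapping distributions and combines the draws by multistate bridge sampling. It attains the semiparametric efficiency bound when $K$ is fixed and every sample is large. In this article, we ask how small the samples may be when $K$ is large, and show that the answer is $\Theta(\log K)$ effective draws per distribution. We estimate a ratio of normalizing constants by a ratio of two permanents, which is exactly unbiased for positive densities and can be approximated in polynomial time. With $16\log(16K)$ effective draws, it attains the efficiency bound with the exact leading constant, without boundedness or moment conditions on the density ratios. With a sufficiently small multiple of $\log K$, no estimator attains the bound in general. By comparison, multistate bridge sampling can require order $K$ draws per distribution to be efficient, and nearly $\sqrt K$ to be consistent.

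## 1 INTRODUCTION

Normalizing constants are needed to compare Bayesian models, to evaluate energy-based models, and to compute free energies. Importance sampling from a single proposal is rarely adequate. One usually samples many intermediate distributions, such as a ladder of temperatures or a grid of local windows, and passes information between those that overlap. The same statistical problem arises in learning from several selection-biased data sets (Vardi, 1985; Clémençon and Laforgue, 2022) and in ranking from comparisons.

The standard estimator has been derived several times. For two distributions it is the acceptance ratio method of Bennett (1976), or optimal bridge sampling (Meng and Wong, 1996). For $K$ distributions it is the nonparametric maximum likelihood estimator (Vardi, 1985; Kong et al., 2003), also known as reverse logistic regression (Geyer, 1994) and as MBAR (Shirts and Chodera, 2008). When $K$ is fixed and all sample sizes grow, it attains the efficiency bound (Gill et al., 1988).

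This theory does not say when the bound becomes attainable. The question matters because each additional distribution brings an unknown constant, while its own sample may be small. Several finite-sample results are available. Clémençon and Laforgue (2022) obtain learning rates under boundedness and overlap conditions on the biasing functions. Block and Shetty (2026) characterize estimation from one proposal. Guo et al. (2026) give optimal worst-case bounds for Gibbs families in which the algorithm chooses the temperatures. Closest to our work, Micaletto (2026) gives upper and lower bounds for estimation by classification in terms of an effective resistance. These match once the sample size exceeds additional localization terms. On an annealing chain of $K$ distributions, those terms dominate whenever the desired error is much larger than $1/K$. To our knowledge, the smallest sample size at which the efficiency bound can be reached has not been determined.

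Our estimator conditions on the pooled, unlabeled sample. The resulting permutation weights are those of weighted conformal prediction (Tibshirani et al., 2019). For two distributions they reduce to elementary symmetric polynomials, as in conditional Poisson sampling (Chen et al., 1994) and the conformal classifier of Wang and Qiao (2025). A different unbiased form of bridge sampling is due to Neal (2005). Likelihood ratios of pooled samples are also studied in shuffle privacy (Feldman et al., 2021) and for permutation mixtures (Han and Niles-Weed, 2024).

**Contributions.** We prove that logarithmically many effective draws per distribution suffice to attain the efficiency bound, for every design (Theorem 1). We also prove a Bernstein inequality whose variance is exactly that bound (Theorem 2). We show that the logarithm is necessary for any estimator (Theorem 3), and that maximum likelihood can require polynomially many draws (Theorem 4). Hence no sharper analysis of the standard estimator can give our guarantees.

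## 2 BACKGROUND

### 2.1 Notation and Setting

Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$. Let $q_1,\dots,q_K\ge0$, with $K\ge2$, satisfy $Z_k=\int q_k\,d\mu\in(0,\infty)$, and put $P_k=q_k\mu/Z_k$. We observe independent draws $X_{k1},\dots,X_{kn_k}$ from each $P_k$. Write $\mathbf n=(n_1,\dots,n_K)$ and $N=\sum_kn_k$, and list the pooled sample as $X_1,\dots,X_N$.

Following Kong et al. (2003), we treat the $q_k$ as known and $\mu$ as unknown. This covers every method that uses the densities only through their values at the sampled points.

Fix an index $a$ and a $\mu$-integrable function $\phi$. The target is
$$\theta=\frac{1}{Z_a}\int\phi\,d\mu .$$
The choice $\phi=q_b$, with $b\neq a$, gives the ratio $r_{ab}=Z_b/Z_a$. The choice $\phi=fq_a$ gives the expectation $P_af$, such as the risk of a predictor under $P_a$. We associate with the target the signed measure $\nu=\phi\mu/Z_a-\theta P_a$, which has total mass zero.

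For finite signed measures, $\nu_1\odot\cdots\odot\nu_N$ denotes their product averaged over all orderings of the coordinates. This operation is commutative, associative and multilinear. We write $P^{\mathbf n}$ for the $\odot$-product with $n_k$ copies of each $P_k$. It is the law of the pooled sample in random order.

The norm $\|\cdot\|$ is the total mass of the absolute value of a measure, and $\mathbf e_k$ is the $k$th unit vector. Logarithms are natural, and $c,C$ denote positive universal constants.

### 2.2 Multistate Bridge Sampling

The maximum likelihood estimator is a positive solution, up to scale, of
$$\tilde Z_k=\sum_{j=1}^N\frac{q_k(X_j)}{\sum_l n_lq_l(X_j)/\tilde Z_l},\qquad k=1,\dots,K.\tag{1}$$
It fits all the constants even when only one ratio is wanted. Each fitted constant contributes a small bias, and these biases can accumulate, as in the problem of Neyman and Scott (1948).

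### 2.3 The Efficiency Bound and the Overlap Network

Let $\Lambda=\sum_kn_kP_k$ and $w_k=n_k\,dP_k/d\Lambda$. The *overlap network* has vertices $1,\dots,K$ and conductances $c_{kl}=\int w_kw_l\,d\Lambda$. We assume that it is connected. Let $R_{kl}$ be its effective resistances, and put
$$\rho=\max_{k,l}R_{kl}.$$

We assume throughout that $\nu$ has a density in $L^2(\Lambda)$. This is automatic for ratios, and for expectations of bounded functions. The *efficiency bound* is
$$V=\sup_{f\in L^2(\Lambda)}\frac{(\int f\,d\nu)^2}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_kn_k\operatorname{Var}_{P_k}(f),\tag{2}$$
with $0/0=0$. It is the supremum of the Cramér–Rao bounds over the submodels $e^{\tau f}\mu$ with $f$ bounded. We write $V_{kl}$ for (2) with $P_l-P_k$ in place of $\nu$. This is the bound for $\log r_{kl}$.

**Lemma 1.** There is $g\in L^2(\Lambda)$ such that
$$\nu=\sum_kn_k(g-P_kg)P_k,\qquad \mathcal E(g)=V.\tag{3}$$
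For the measure $P_b-P_a$, with $b\ne a$, the function $g$ can be chosen with values in an interval of length $R_{ab}$, and
$$R_{ab}=V_{ab}+1/n_a+1/n_b.\tag{4}$$

Proofs are collected in Appendix A. For $K=2$, (4) is Bennett's variance formula. In general it gives $n_k\ge1/\rho$ and $V_{kl}\le\rho$. We call $1/\rho$ the *effective number of draws per distribution*. The efficient linear statistic is
$$U=\sum_{k,i}\{g(X_{ki})-P_kg\},\qquad \mathbb EU=0,\qquad \mathbb EU^2=V.$$
It depends on the unknown constants and so cannot be computed.

The bound $V_{ab}$ also constrains estimators in finite samples. Micaletto (2026) proves a lower bound of the following form, and we include a short proof in our notation.

**Proposition 1.** For every design, every $\mu$, and $0<\varepsilon\le V_{ab}/(8R_{ab})$, there is a measure $\mu'$ with the following property. Under at least one of $\mu$ and $\mu'$, any given estimator of $\log r_{ab}$ errs by at least $\varepsilon$ with probability at least $\frac14\exp(-16\varepsilon^2/V_{ab})$.

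## 3 METHODOLOGY

### 3.1 Bridge Sampling Conditional on the Pooled Sample

When $q_a>0$, the single term $\phi(X_{a1})/q_a(X_{a1})$ is unbiased for $\theta$. Given the pooled sample, each assignment of points to distributions has probability proportional to the product of the corresponding values $q_k(X_j)$. The unknown constants cancel, because every assignment contains $Z_k$ exactly $n_k$ times. We can therefore take the conditional expectation of this term without estimating any other constant. Algorithm 1 does so, and remains well defined when densities vanish.

> **Algorithm 1: Pooled bridge sampling**
>
> **Input:** the pooled sample, the sizes $\mathbf n$, the functions $q_1,\dots,q_K,\phi$, and the index $a$.
>
> 1. Form the $N\times N$ matrix $Q$ having $n_k$ copies of the row $(q_k(X_1),\dots,q_k(X_N))$ for each $k$.
> 2. Obtain $Q^\phi$ by replacing one row of type $a$ with $(\phi(X_1),\dots,\phi(X_N))$.
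> 3. Return $\hat\theta=\operatorname{per}(Q^\phi)/\operatorname{per}(Q)$.

The denominator is positive almost surely. We write $\hat r_{ab}$ for the output when $\phi=q_b$. For $1\le m\le n_a$, let $\hat r_{ab}^{(m)}$ be the ratio obtained by replacing $m$ rows of type $a$ with rows of type $b$.

**Lemma 2.** With respect to $P^{\mathbf n}$:

1. $\hat\theta-\theta$ is the density of the absolutely continuous part of $\nu\odot P^{\mathbf n-\mathbf e_a}$;
2. $\hat r_{ab}^{(m)}/r_{ab}^m$ is the density of the absolutely continuous part of $P^{\mathbf n-m\mathbf e_a+m\mathbf e_b}$.

Consequently $\mathbb E\hat r_{ab}^{(m)}\le r_{ab}^m$. If $\phi$ vanishes wherever $q_a$ does, then $\mathbb E\hat\theta=\theta$.

Thus $\hat r_{ab}$ is accurate when replacing one draw from $P_a$ by a draw from $P_b$ is hard to detect from the pooled sample.

### 3.2 Computing the Permanents

For $K=2$ and $q_1>0$, the permutation sums are elementary symmetric polynomials $\sigma_m$ in the values $q_2(X_j)/q_1(X_j)$ (Chen et al., 1994; Wang and Qiao, 2025). This gives
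$$\hat r_{12}=\frac{n_2+1}{n_1}\cdot\frac{\sigma_{n_2+1}}{\sigma_{n_2}},$$
which takes $O(N^2)$ arithmetic operations.

For general $K$, the randomized algorithm of Jerrum et al. (2004) approximates the permanent of any nonnegative matrix within relative error $\eta$, in time polynomial in the input size and $1/\eta$. Two calls approximate $\hat r_{ab}$. A signed $\phi$ is handled through its positive and negative parts.

### 3.3 Confidence Intervals

The overlap network is unknown in practice. Lemma 2 nevertheless gives an interval whose coverage does not depend on it. For $\delta\in(0,1)$, put $\delta_i=\delta/\{2(i+1)(i+2)\}$ and define
$$\underline r_{ab}=\max_{i\ge0:\,2^i\le n_a}\bigl(\delta_i\,\hat r_{ab}^{(2^i)}\bigr)^{2^{-i}},\qquad \overline r_{ab}=1/\underline r_{ba}.$$

**Proposition 2.** For every design, $\mathbb P(\underline r_{ab}\le r_{ab}\le\overline r_{ab})\ge1-\delta$. If $\rho\log K\le c$, then with probability at least $0.9$,
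$$\log(\overline r_{ab}/\underline r_{ab})\le C\sqrt{R_{ab}}\,\log\frac{\log(1/R_{ab})}{\delta}.$$

Grosse et al. (2015) also apply Markov's inequality in both directions. Estimating powers of the ratio is what makes the width here tend to zero.

## 4 FINITE-SAMPLE PROPERTIES

Our main result compares the estimation error with $U$.

**Theorem 1.** If $\rho\le1/44$, then
$$\mathbb E|\hat\theta-\theta-U|\le8\sqrt{\rho V}\,\bigl(1+4\sqrt K\,e^{-1/(32\rho)}\bigr).$$
In particular, if
$$1/\rho\ge16\log(16K),\tag{5}$$
then $\mathbb E|\hat\theta-\theta-U|\le16\sqrt{\rho V}$.

Along any sequence of designs satisfying (5) with $\rho\to0$, the error is therefore $U+o_{L^1}(\sqrt V)$. The sample space, the densities, the sample proportions and $K$ may all change along the sequence. For ratios, the theorem applies to $\hat r_{ab}/r_{ab}-1$ with $V=V_{ab}$.

**Remark 1.** Poorly connected distributions do not spoil the guarantee. Suppose a subcollection containing $a$ satisfies our assumptions and (5), with parameters $V'$ and $\rho'$. Then the estimator computed from *all* the data satisfies $\mathbb E|\hat\theta-\theta|\le\sqrt{V'}(1+16\sqrt{\rho'})$. The subcollection need not be known.

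**Theorem 2.** Suppose $g$ takes values in an interval of length $\omega$. If $\delta\in(0,1)$ and $\rho\log(K/\delta)\le c$, then with probability at least $1-\delta$,
$$|\hat\theta-\theta|\le\sqrt{2V\log(4/\delta)}+C\bigl(\omega+\sqrt{\rho V}\bigr)\log(4/\delta).$$
The same bound holds for $|\hat r_{ab}/r_{ab}-1|$ with $V=V_{ab}$ and $\omega=R_{ab}$.

For fixed sampling proportions, $\bar R_{ab}=NR_{ab}$ and $\bar\rho=N\rho$ do not depend on $N$. Theorem 2 gives relative error $\varepsilon$, with probability $1-\delta$, once
$$N\ge C\left\{\frac{\bar R_{ab}\log(4/\delta)}{\varepsilon^2}+\bar\rho\log\frac K\delta\right\}.\tag{6}$$
By Proposition 1, the first term is necessary when $V_{ab}\ge R_{ab}/2$, $\varepsilon\le1/32$ and $\delta\le1/8$. The second term takes the place of the localization terms of Micaletto (2026). For a pair of largest resistance, it is absorbed by the first term whenever $\varepsilon\le1/\sqrt{\log K}$.

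The next result shows that the factor $\sqrt K e^{-\Theta(1/\rho)}$ in Theorem 1 cannot be avoided by any estimator.

**Theorem 3.** Let $n\ge1$ and $K\ge160\cdot64^n+2$. There are functions $q_1,\dots,q_K$, a pair $a,b$, and a family of base measures with the following properties. With $n$ draws from each distribution, every member has $\rho\le11/n$. For every estimator $\check r$, some member satisfies
$$\mathbb P\left(\left|\frac{\check r}{r_{ab}}-1\right|\ge\frac{\sqrt K\,8^{-n}}{25}\sqrt{V_{ab}}\right)\ge\frac14 .$$

Take $K$ large and $n=\lfloor(\log K)/5\rfloor$. Then $1/\rho\ge(\log K)/60$, yet every estimator misses the efficiency bound by a power of $K$. Condition (5) is thus optimal up to its constant.

## 5 EXAMPLES

**Chains and grids.** Place the distributions on a connected graph of maximum degree $\Delta$, with $n$ draws each. Suppose every adjacent pair, considered alone, has efficiency bound at most $v/n$. Summing (2) over the edges gives
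$$\sum_{k\sim l}(P_kf-P_lf)^2\le(\Delta v/n)\,\mathcal E(f).$$
By the Dirichlet principle and (4), $\rho\le(\Delta v\rho_G+2)/n$, where $\rho_G$ is the resistance diameter of the graph with unit resistors. For bounded $v$, condition (5) holds with $O(\log^2K)$ draws per window on a square grid, and with $O(\log K)$ on a cubic grid. On a chain, (6) is $O(K^2(\varepsilon^{-2}+\log K))$ at fixed confidence.

**Pairwise comparisons.** In the Bradley–Terry model, $\mu$ assigns a strength to each item, and a comparison of $x$ with $y$ is a draw with $q=\mathbf 1_{\{x,y\}}$. Add a point mass for each item; its draws are deterministic and cost nothing. The efficiency bound for a log strength ratio is the effective resistance in the comparison graph with conductances $n_ep_e(1-p_e)$. Here $n_e$ counts the comparisons on edge $e$, and $p_e$ is the win probability. Hendrickx et al. (2020) study resistance rates when there are many comparisons per edge. Theorem 1 attains the Cramér–Rao constant once the resistance diameter and every $1/n_e$ are $o(1/\log K)$.

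**Comparison with maximum likelihood.** The last example joins sparse $2\times2$ tables in series. The bias of maximum likelihood in such tables is classical (Breslow, 1981).

**Theorem 4.** Let $n\ge1$ and $1\le\ell\le d$. There is a design with $K=2d\ell+\ell+1$ distributions, $n$ draws from each, and a pair $a,b$ such that
$$r_{ab}=1,\qquad V_{ab}=\frac{9\ell}{nd},\qquad \rho\le\frac{20}n .$$
With probability at least $1-\ell e^{-d/(729n)}$, every positive solution of (1) satisfies
$$\log(\tilde Z_b/\tilde Z_a)\ge\frac{8\ell}{27n}.$$

With $\ell=1$, the error of maximum likelihood divided by $\sqrt{V_{ab}}$ diverges whenever $n=o(K)$. With $\ell=d$, the error itself diverges whenever $n=o(\sqrt K/\log K)$. On the same designs, Theorem 1 gives $\mathbb E|\hat r_{ab}-1|\le4\sqrt{V_{ab}}\le12/\sqrt n$ for all $n\ge320\log(16K)$.

## 6 CONCLUSION

The efficiency bound for normalizing constants becomes attainable at $\Theta(\log K)$ effective draws per distribution. Conditioning on the pooled sample reaches this threshold, while maximum likelihood can miss it by a polynomial factor.

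Three questions remain. Theorem 3 shows that the logarithm is needed to attain $V_{ab}$, but does not show that it is needed to attain the larger variance $R_{ab}$. Our computational guarantee for large $K$ rests on a general permanent approximation, and a practical algorithm would be valuable. Finally, we assume independent draws, and have not treated Markov chain output.

## A PROOFS

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $\sum_lw_l=1$, we have $\sum_lc_{kl}=n_k$, where the sum includes $l=k$. The Laplacian of the network is therefore $(Lv)_k=n_kv_k-\sum_lc_{kl}v_l$.

Let $u=d\nu/d\Lambda$. The numbers $\int w_k\,d\nu$ sum to zero, so connectivity gives a vector $v$ with $(Lv)_k=\int w_k\,d\nu$. Put $g=u+\sum_lv_lw_l$. Then
$$n_kP_kg=\int w_kg\,d\Lambda=(Lv)_k+\sum_lc_{kl}v_l=n_kv_k .$$
Hence $\sum_kn_k(g-P_kg)P_k=(g-\sum_kv_kw_k)\Lambda=\nu$. It follows that $\int f\,d\nu=\sum_kn_k\operatorname{Cov}_{P_k}(f,g)$. Cauchy–Schwarz gives $V=\mathcal E(g)=\int g\,d\nu$.

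For $P_b-P_a$, solve $Lv=\mathbf e_b-\mathbf e_a$ and put $g=\sum_lv_lw_l$. Now
$$n_kP_kg=n_kv_k-(\mathbf e_b-\mathbf e_a)_k,\qquad g\Lambda=\sum_kn_kv_kP_k,$$
which gives (3). We have $v_b-v_a=R_{ab}$, and the maximum principle gives $v_a\le v_l\le v_b$. Thus $g$ takes values in $[v_a,v_b]$. Finally, $V_{ab}=P_bg-P_ag=R_{ab}-1/n_a-1/n_b$. ∎

*Proof of Lemma 2.* The density of a $\odot$-product with respect to $\mu^{\otimes N}$ is the permanent of the matrix of densities, divided by $N!$. Thus $P^{\mathbf n}$ and $(\phi\mu/Z_a)\odot P^{\mathbf n-\mathbf e_a}$ have densities
$$\frac{\operatorname{per}(Q)}{N!\prod_kZ_k^{n_k}}\qquad\text{and}\qquad\frac{\operatorname{per}(Q^\phi)}{N!\prod_kZ_k^{n_k}}.$$
Taking the ratio and subtracting $\theta$ proves the first claim. Replacing $m$ copies of $P_a$ by $P_b$ multiplies the product of the constants by $r_{ab}^m$, which proves the second.

The absolutely continuous part of a probability measure has mass at most one, so $\mathbb E\hat r^{(m)}_{ab}\le r_{ab}^m$. If $\phi$ vanishes wherever $q_a$ does, then $\nu\ll P_a$. In that case $\nu\odot P^{\mathbf n-\mathbf e_a}$ is absolutely continuous with respect to $P^{\mathbf n}$ and has mass zero. ∎

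### A.2 An Expansion over Paths

The idea is to apply (3) repeatedly. One application moves the signed measure onto an existing draw from some $P_k$, and leaves an extra copy of $P_k$ where a copy of $P_a$ should be. The discrepancy $P_k-P_a$ can be expanded in the same way.

Put $g_0=g$. For $1\le l\le K$, let $g_l$ be the function of Lemma 1 for $P_l-P_a$, with $g_a=0$. For $0\le l\le K$ and $1\le k\le K$, define
$$f_{lk}=g_l-P_kg_l,\qquad h_{lk}=n_kf_{lk}P_k,\qquad A_{lk}=n_kP_k(f_{lk}^2).$$
By Lemma 1, for $l\ge1$,
$$\nu=\sum_kh_{0k},\qquad P_l=P_a+\sum_kh_{lk},\tag{7}$$
$$\sum_kA_{0k}=V,\qquad \sum_kA_{lk}\le\rho,\qquad |f_{lk}|\le\rho.\tag{8}$$

**Lemma 3.** Let $J$ be an integer with $2\le J\le1/(2\rho)$, and put $\beta_j=(2j)^j\rho^{j-1}$. There are symmetric functions $\bar Y_j$ and a symmetric signed measure $D_J$ such that
$$\nu\odot P^{\mathbf n-\mathbf e_a}=\Bigl(U+\sum_{j=2}^{J-1}\bar Y_j\Bigr)P^{\mathbf n}+D_J,$$
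where $\mathbb E\bar Y_j^2\le V\beta_j$ and $\|D_J\|\le\sqrt{KV\beta_J}$.

*Proof.* **Step 1: the identity.** A path of length $j$ is any sequence $\kappa=(k_1,\dots,k_j)\in\{1,\dots,K\}^j$. Set $k_0=0$ and
$$h_\kappa=h_{k_0k_1}\odot\cdots\odot h_{k_{j-1}k_j},\qquad \mathbf e_\kappa=\mathbf e_{k_1}+\dots+\mathbf e_{k_j}.$$
For $j\le J$, define the following sums over paths of length $j$:
$$S_j=\sum_\kappa h_\kappa\odot P^{\mathbf n-\mathbf e_\kappa},\qquad D_j=\sum_\kappa h_\kappa\odot P^{\mathbf n-\mathbf e_\kappa-\mathbf e_a}\odot P_{k_j}.$$
All exponents are nonnegative, because $n_k\ge1/\rho\ge2J$. By (7), $D_1=\nu\odot P^{\mathbf n-\mathbf e_a}$. Since $U$ is a symmetric function of the sample, $S_1=UP^{\mathbf n}$.

For $j<J$, substitute $P_{k_j}=P_a+\sum_kh_{k_jk}$ in the last factor of $D_j$. The term $P_a$ gives $S_j$. The other terms give $D_{j+1}$, because
$$P^{\mathbf n-\mathbf e_\kappa-\mathbf e_a}=P^{\mathbf n-\mathbf e_\kappa-\mathbf e_k-\mathbf e_a}\odot P_k .$$
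Thus $D_j=S_j+D_{j+1}$, and $D_1=S_1+\dots+S_{J-1}+D_J$.

**Step 2: a representation by independent matrices.** Fix $j\le J$. From the first $n_k-1$ draws of each $P_k$, form $j$ disjoint batches $B_{1k},\dots,B_{jk}$, each of size
$$m_k=\lfloor(n_k-1)/j\rfloor\ge n_k/(2j).$$
For $s\le j$, define
$$(\Xi_s)_{lk}=\frac{n_k}{m_k}\sum_{i\in B_{sk}}f_{lk}(X_{ki}).$$
The matrix $\Xi_1$ has the single row $l=0$, and the other matrices have rows $l=1,\dots,K$. Put
$$W_k=(\Xi_1\cdots\Xi_j)_{0k},\qquad Y_j=\sum_kW_k .$$

Let $\Pi_k$ be the law of the labeled sample when the spare draw $X_{an_a}$ comes from $P_k$ instead of $P_a$. The variables $W_k$ do not use this draw. For each path, $\prod_s(\Xi_s)_{k_{s-1}k_s}$ is an average of products $\prod_sn_{k_s}f_{k_{s-1}k_s}(X_{k_si_s})$, each involving $j$ distinct draws. Writing $\operatorname{Sym}$ for averaging over orderings, we obtain
$$S_j=\operatorname{Sym}(Y_j\Pi_a),\qquad D_j=\sum_k\operatorname{Sym}(W_k\Pi_k).\tag{9}$$
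In particular $S_j=\bar Y_jP^{\mathbf n}$, where $\bar Y_j$ is the conditional expectation of $Y_j$ given the randomly ordered sample.

**Step 3: second moments.** The matrices $\Xi_s$ are independent. Within each matrix, the columns are independent and centered. Two different paths use different columns of some $\Xi_s$, so their products are orthogonal. Also,
$$\mathbb E(\Xi_s)_{lk}^2=(n_k/m_k)A_{lk}\le2jA_{lk}.$$
By (8),
$$\mathbb EY_j^2=\sum_k\mathbb EW_k^2\le(2j)^j\sum_\kappa\prod_{s=1}^jA_{k_{s-1}k_s}\le V\beta_j .$$
Jensen's inequality gives the bound for $\bar Y_j$. Symmetrization does not increase the norm, so (9) with $j=J$ and Cauchy–Schwarz give
$$\|D_J\|\le\sum_k\mathbb E|W_k|\le\sqrt{KV\beta_J}.\qquad∎$$

### A.3 Proof of Theorem 1

Apply Lemma 3 with $J=\lfloor1/(22\rho)\rfloor\ge2$. We have $\beta_2=16\rho$, and $\beta_j/\beta_{j-1}\le2ej\rho\le1/4$ for $3\le j\le J$. Hence $\sqrt{\beta_j}\le4\sqrt\rho\,2^{-(j-2)}$ for $2\le j\le J$. This gives
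$$\sum_{j=2}^{J-1}\sqrt{\beta_j}\le8\sqrt\rho,\qquad \sqrt{\beta_J}\le32\sqrt\rho\,2^{-1/(22\rho)}\le32\sqrt\rho\,e^{-1/(32\rho)}.$$
Therefore
$$\bigl\|\nu\odot P^{\mathbf n-\mathbf e_a}-UP^{\mathbf n}\bigr\|\le8\sqrt{\rho V}\bigl(1+4\sqrt Ke^{-1/(32\rho)}\bigr).\tag{10}$$
By Lemma 2, the left side is at least $\mathbb E|\hat\theta-\theta-U|$. Condition (5) implies both $\rho\le1/44$ and $4\sqrt Ke^{-1/(32\rho)}\le1$. ∎

Taking a $\odot$-product with a probability measure does not increase the norm. Thus, for any smaller design $\mathbf n'$ that contains $a$ and satisfies (5), inequality (10) gives
$$\|\nu\odot P^{\mathbf n-\mathbf e_a}\|\le\|\nu\odot P^{\mathbf n'-\mathbf e_a}\|\le\sqrt{V'}\bigl(1+16\sqrt{\rho'}\bigr).\tag{11}$$
This proves Remark 1.

### A.4 Proof of Theorem 2

If $V=0$, then $\nu=0$ and $\hat\theta=\theta$. Otherwise, rescale $\phi$ so that $\max\{\omega,\sqrt{\rho V}\}=\rho$. The bounds $\sum_kA_{lk}\le\rho$ and $|f_{lk}|\le\rho$ then hold for $l=0$ as well.

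We use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). For independent centered variables $\xi_i$ and $p\ge2$,
$$\Bigl\|\sum_i\xi_i\Bigr\|_p\le C\Bigl\{\sqrt p\Bigl(\sum_i\mathbb E\xi_i^2\Bigr)^{1/2}+p\Bigl(\sum_i\mathbb E|\xi_i|^p\Bigr)^{1/p}\Bigr\}.$$

Fix $j$, put $z=2j\rho$, and suppose $pz\le1$. Let $y$ be a random vector independent of $\Xi_s$, with $\max_k\|y_k\|_p=\eta$. Given $y$, the entry $(\Xi_sy)_l$ is a sum of independent centered terms. The terms from $P_k$ are bounded by $z|y_k|$, and their total variance is at most $2jA_{lk}y_k^2$. The two sums in Rosenthal's inequality are therefore at most
$$\sum_k2jA_{lk}y_k^2\qquad\text{and}\qquad z^{p-2}\sum_k2jA_{lk}|y_k|^p .$$
Take the $L^p$ norm over $y$, using Minkowski's inequality in $L^{p/2}$ for the first sum. We obtain
$$\|(\Xi_sy)_l\|_p\le C\bigl(\sqrt{pz}+pz^{1-1/p}\bigr)\eta\le3C\sqrt{pz}\,\eta .$$
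The last step uses $pz^{1-1/p}=\sqrt{pz}\,(pz)^{1/2-1/p}p^{1/p}\le2\sqrt{pz}$.

Apply this bound to $\Xi_j,\dots,\Xi_1$ in turn, starting from the vector of ones. For a universal constant $C_0\ge1$,
$$\|\bar Y_j\|_p\le\|Y_j\|_p\le(C_0pj\rho)^{j/2}\qquad\text{whenever }p\ge2\text{ and }2pj\rho\le1.\tag{12}$$

Let $x=\log(4/\delta)$ and $J=\lceil x+\log K\rceil+2$. If $c$ is small enough, the hypothesis implies
$$e^4C_0(2J+x)\rho\le1.\tag{13}$$
By Lemmas 2 and 3,
$$\hat\theta-\theta=U+\sum_{j=2}^{J-1}\bar Y_j+\zeta,\qquad \mathbb E|\zeta|\le\|D_J\|.$$
We bound the three parts separately.

First, Bernstein's inequality gives $|U|\le\sqrt{2Vx}+\rho x$, except with probability $2e^{-x}$.

Second, put $t_j=\{e^2C_0(2j+x)\rho\}^{j/2}$. Markov's inequality and (12) with $p=2+x/j$ give $\mathbb P(|\bar Y_j|>t_j)\le e^{-2j-x}$. These probabilities sum to at most $e^{-x}$. By (13),
$$\sum_{j=2}^{J-1}t_j\le\sum_{j\ge2}e^2C_0(2j+x)\rho\,e^{-(j-2)}\le C\rho x.$$

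Third, (13) gives $2J\rho\le e^{-4}$. Since $V\le\rho$ and $2Je^{-(J-2)}\le4$,
$$\|D_J\|\le\sqrt K(2J\rho)^{J/2}\le2J\rho\sqrt K\,e^{-2(J-2)}\le4\rho e^{-x}.$$
Thus $|\zeta|\le4\rho$, except with probability $e^{-x}$.

With probability at least $1-4e^{-x}=1-\delta$, we conclude that $|\hat\theta-\theta|\le\sqrt{2Vx}+C\rho x$. Undoing the scaling proves the theorem. For ratios, take $\phi=q_b/r_{ab}$ in the analysis, so that $\nu=P_b-P_a$, and use Lemma 1. ∎

### A.5 Proof of Theorem 3

We use priors with matching moments, as in Lepski et al. (1999).

**The design.** Let $d=K-2$, $\gamma=1/(100n)$ and $\mathcal X=\{x_0,y_1,\dots,y_d\}$. Take
$$q_a=\mathbf 1_{x_0},\qquad q_b=\mathbf 1_{x_0}+\frac\gamma d\sum_i\mathbf 1_{y_i},\qquad q_i=\mathbf 1_{x_0}+\mathbf 1_{y_i}\quad(i\le d).$$
The base measures have $\mu(x_0)=1$ and $\mu(y_i)=t_i\in[1/2,2]$. Then $p_i=P_i(x_0)=1/(1+t_i)$ lies in $[1/3,2/3]$. Writing $\bar t$ for the average of the $t_i$, we have $r_{ab}=1+\gamma\bar t\le1.02$.

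For any $f$, put $d_i=f(y_i)-f(x_0)$. Then
$$\mathcal E(f)\ge\frac{2n}9\sum_id_i^2,\qquad(\max f-\min f)^2\le2\sum_id_i^2 .$$
Hence every $V_{kl}\le9/n$, and $\rho\le11/n$. Since $P_b(y_i)\le2\gamma/d$, Cauchy–Schwarz also gives $V_{ab}\le18\gamma^2/(nd)$.

**The priors.** Let $m=n+1$. Define $\pi_0$ by placing mass $2^{1-m}\binom mj$ at $(m+j)/(3m)$ for each even $j\in\{0,\dots,m\}$. Define $\pi_1$ in the same way with odd $j$. An $m$th finite difference annihilates polynomials of degree at most $n$, so the first $n$ moments agree. The identity
$$\sum_{j=0}^m\frac{(-1)^j\binom mj}{x+j}=\frac{m!}{x(x+1)\cdots(x+m)},$$
used at $x=m$, shows that the means of $t=1/p-1$ under $p\sim\pi_0$ and $p\sim\pi_1$ differ by
$$G=\frac{6\cdot2^{-m}}{\binom{2m}m}\ge\frac34\,8^{-n}.$$

Under prior $s\in\{0,1\}$, draw the $p_i$ independently from $\pi_s$. The draws from $P_1,\dots,P_d$ have the same joint marginal law under both priors. The draws from $P_a$ are constant, and those from $P_b$ all equal $x_0$ except with probability at most $2n\gamma=0.02$. The two marginal laws of the data are therefore within total variation distance $0.04$. Any test between them has error probabilities summing to at least $0.96$.

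**The reduction.** Each $t_i$ has variance at most $9/16$. Under either prior, Chebyshev's inequality gives
$$\mathbb P(|\bar t-\mathbb E\bar t|\ge G/4)\le\frac9{dG^2}\le\frac{16\cdot64^n}d\le0.1 .$$
Suppose that $\mathbb P(|\check r-r_{ab}|\ge\gamma G/4)<1/4$ for every base measure. Select the prior whose value of $1+\gamma\mathbb E\bar t$ is closer to $\check r$. This test errs with probability at most $0.35$ under each prior, a contradiction.

Hence, for some base measure, with probability at least $1/4$,
$$\left|\frac{\check r}{r_{ab}}-1\right|\ge\frac{\gamma G}{4.08}\ge\frac{0.75\cdot8^{-n}\sqrt d}{4.08\sqrt{18}}\sqrt{V_{ab}}\ge\frac{\sqrt K\,8^{-n}}{25}\sqrt{V_{ab}}.\qquad∎$$

### A.6 Proof of Theorem 4

**The design.** Let $\mu$ be counting measure on the points $x_0,\dots,x_\ell$ and $y_{ji}$, for $1\le j\le\ell$ and $1\le i\le d$. Use the functions $\mathbf 1_{x_0},\dots,\mathbf 1_{x_\ell}$, together with
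$$q^-_{ji}=\mathbf 1_{x_{j-1}}+2\cdot\mathbf 1_{y_{ji}},\qquad q^+_{ji}=2\cdot\mathbf 1_{x_j}+\mathbf 1_{y_{ji}} .$$
Let $q_a=\mathbf 1_{x_0}$ and $q_b=\mathbf 1_{x_\ell}$, so that $r_{ab}=1$.

The form $\mathcal E$ is the energy of a network on $\mathcal X$ in which $y_{ji}$ is joined to $x_{j-1}$ and to $x_j$ by resistors of size $9/(2n)$. The series and parallel laws give $V_{ab}=9\ell/(nd)$. Any two points of $\mathcal X$ are at resistance at most $9\ell/(nd)+9/n\le18/n$. Hence every $V_{kl}\le18/n$, and $\rho\le20/n$.

**The likelihood equations.** Let $\tilde Z$ solve (1), and let $N_x$ count the draws equal to $x$. Put
$$\tilde\mu(x)=\frac{N_x}{\sum_knq_k(x)/\tilde Z_k},\qquad \tilde P_k=\frac{q_k\tilde\mu}{\tilde Z_k}.$$
By (1), each $\tilde P_k$ is a probability measure. By construction,
$$N_x=\sum_kn\tilde P_k(x).\tag{14}$$

Fix $j$. Let $\alpha_i$ and $\alpha_i'$ be the observed frequencies of $y_{ji}$ in the samples from $q_{ji}^-$ and $q_{ji}^+$. Let $\tilde\alpha_i$ and $\tilde\alpha_i'$ be the corresponding fitted probabilities, and put $t_i=\alpha_i+\alpha_i'$.

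Equation (14) at $y_{ji}$ gives $\tilde\alpha_i+\tilde\alpha_i'=t_i$. Next, sum (14) over $x_0,\dots,x_{j-1}$ and all $y_{j'i}$ with $j'<j$. Only the functions $q^-_{ji}$ have support on both sides of this cut, so $\sum_i\tilde\alpha_i=\sum_i\alpha_i$. Finally,
$$\tilde\alpha_i(1-\tilde\alpha_i')=\psi_j\,\tilde\alpha_i'(1-\tilde\alpha_i),\qquad \psi_j=\frac{4\tilde\mu(x_j)}{\tilde\mu(x_{j-1})}.$$

Let $h(t,\psi)$ be the unique $\alpha$ for which $\alpha$ and $\alpha'=t-\alpha$ lie in $[0,1]$ and satisfy $\alpha(1-\alpha')=\psi\alpha'(1-\alpha)$. For $0<t<2$,
$$\frac{\partial h}{\partial\log\psi}=\left\{\frac1{\alpha(1-\alpha)}+\frac1{\alpha'(1-\alpha')}\right\}^{-1}\in(0,1/8].$$
For $t\in\{0,2\}$, $h$ does not depend on $\psi$. Since $\tilde\alpha_i=h(t_i,\psi_j)$, it follows that
$$F_j:=\frac1d\sum_i\{\alpha_i-h(t_i,4)\}\le\frac18\max\{\log(\psi_j/4),0\}.\tag{15}$$

**The bias.** Solving the quadratic gives
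$$h(t,4)=\frac{5+3t-\sqrt{16+9(t-1)^2}}6 .$$
We have $\mathbb E\alpha_i=2/3$, $\mathbb Et_i=1$ and $\operatorname{Var}(t_i)=4/(9n)$. Since $\sqrt{16+9s}\ge4+s$ on $[0,1]$,
$$\mathbb EF_j\ge\frac{\operatorname{Var}(t_i)}6=\frac2{27n}.$$

The function $h(\cdot,4)$ has derivative in $[0,1]$. Changing one of the $2nd$ draws involved therefore changes $F_j$ by at most $1/(nd)$. The bounded differences inequality gives
$$\mathbb P\{F_j<1/(27n)\}\le e^{-d/(729n)}.$$
By a union bound and (15), with the stated probability we have $\log(\psi_j/4)\ge8/(27n)$ for every $j$. These logarithms sum to $\log(\tilde Z_b/\tilde Z_a)$. ∎

### A.7 Proofs of Propositions 1 and 2

Write $V=V_{ab}$, $R=R_{ab}$ and $r=r_{ab}$.

*Proof of Proposition 1.* Let $g$ be the function of Lemma 1 for $P_b-P_a$. Put $\tau=4\varepsilon/V$ and $\mu'=e^{\tau g}\mu$. Since $\tau R\le1/2$ and $e^u\le1+u+u^2$ for $|u|\le1$,
$$0\le\log P_ke^{\tau(g-P_kg)}\le\tau^2\operatorname{Var}_{P_k}(g).$$
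Summing over the draws shows that the Kullback–Leibler divergence of the sample law under $\mu$ from that under $\mu'$ is at most $\tau^2V=16\varepsilon^2/V$.

Also, $\operatorname{Var}_{P_a}(g)\le V/n_a\le VR$. Replacing $\mu$ by $\mu'$ therefore increases $\log r$ by
$$\log P_be^{\tau g}-\log P_ae^{\tau g}\ge\tau V-\tau^2VR\ge2\varepsilon .$$
Thresholding an estimator halfway between the two values gives a test, which is correct whenever the estimation error is below $\varepsilon$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. The claim follows. ∎

*Proof of Proposition 2.* Lemma 2 and Markov's inequality give $\mathbb P(\underline r_{ab}>r)\le\sum_i\delta_i=\delta/2$. Exchanging $a$ and $b$ proves coverage.

For the width, take $c$ small enough that $R\le10^{-4}$. Let $m=2^i$ be the largest power of two not exceeding $1/(100\sqrt R)$. By (4), $m\le\min(n_a,n_b)/2$.

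Consider the design $n_k'=\lceil n_k/2\rceil$. By (2) and (4), it has $V'\le2V$ and $\rho'\le2\rho$, so it satisfies (5) when $c$ is small. Put $T_s=P^{\mathbf n-s\mathbf e_a+s\mathbf e_b}$. For $s<m$, the difference $T_{s+1}-T_s$ is a $\odot$-product of $(P_b-P_a)\odot P^{\mathbf n'-\mathbf e_a}$ with probability measures. By (11), its norm is at most $5\sqrt R$. Thus $\|T_m-T_0\|\le0.05$, and Lemma 2 gives
$$\mathbb P\bigl(\hat r_{ab}^{(m)}<r^m/2\bigr)\le2\,\mathbb E\bigl(1-\hat r_{ab}^{(m)}/r^m\bigr)_+=\|T_m-T_0\|\le0.05 .$$
The same argument applies with $a$ and $b$ exchanged. With probability at least $0.9$, therefore,
$$\log(\overline r_{ab}/\underline r_{ab})\le\frac2m\log\frac2{\delta_i}.$$
Since $m\ge1/(200\sqrt R)$ and $i\le\log_2(1/R)$, this is the claimed bound. ∎
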